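# The Number of Examples Needed to Infer a Smallest Regular LISP Program

Claude

*Autonomous unpublished manuscript*

*Abstract*—Biermann's synthesizer for regular LISP programs returns a program with the fewest transitions that fits its examples. We ask how many examples it needs for the hardest targets when the examples are chosen as well as possible. For total targets with $n$ transitions the answer is $2^{\Theta(n\log n)}$, whereas $O(n^2)$ examples suffice for finite automata with $n$ states. For partial targets the answer is not bounded by any function of the number of transitions, and it is doubly exponential in the length of the target. The same bounds hold for every synthesizer that minimizes the number of transitions to within a constant factor, whatever its running time.

## I. INTRODUCTION

A programmer who knows exactly which program she wants, and who knows how her synthesizer works, should be able to get by with a few examples. The experiments of Biermann [1] encourage this hope. His algorithm A2 searches the regular LISP programs in order of their number of transitions, and it finds the program that reverses every S-expression from the single pair $((A\cdot B),(B\cdot A))$.

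Two theorems in [1], adapted from Gold [2], address the use of examples. The proof of the first obtains the $j$th program of an enumeration from at most $j-1$ examples, one for each earlier program. The second says that no sound, complete, and stable method is uniformly more economical than enumeration. Neither tells us how many examples are really needed. The analogy on which [1] is built suggests that one for each earlier program is far too many. Over a fixed alphabet of at least two letters there are $2^{\Theta(n\log n)}$ finite automata with $n$ states, yet $O(n^2)$ well-chosen examples force the smallest consistent automaton to be correct [3].

We show that this saving is impossible for regular LISP programs. The user may choose any examples, of any size, and the synthesizer may break ties in any way. The number of examples needed for the hardest target is then

1. $2^{\Theta(n\log n)}$ among total targets with at most $n$ transitions,
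2. unbounded among partial targets with at most $n_0$ transitions, for some constant $n_0$, and
3. $2^{2^{\Theta(\ell)}}$ among partial targets of length at most $\ell$, where length also counts the letters in predicates.

All three statements hold for every synthesizer that minimizes transitions to within a constant factor. In 1), even a very loose approximation helps little. A synthesizer that may exceed the minimum by a factor $\rho$ needs $2^{\Omega((n/\rho)\log(n/\rho))}$ examples, provided that $n/\rho$ is at least a suitable constant times $(\log n)^4$. In 3), there are more examples than programs of length $\ell$. This can happen because infinitely many programs have the same number of transitions, so A2 is not literally an instance of enumeration. Our upper bound gives a separate proof that it nevertheless converges.

Samples that force a minimal program to be correct were studied by Schubert [4] for general programming systems. Their least size has since been investigated as a teaching dimension [5], [6]. Related notions are certificates [7], for which superpolynomial lower bounds are known for DNF formulas [8], the anticheckers of Lipton and Young [9], and the certificates for automata in [10]. Exponential lower bounds on characteristic samples are known for their total length in the case of grammars [11], and for their cardinality in the case of regular expressions learned from positive data [12].

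The nearest positive result is that of Lemay, Maneth, and Niehren [13]. Given the domain, they infer the canonical deterministic top-down tree transducer from polynomially many examples. Regular LISP programs are close relatives of these transducers, but they can test one path below the current node. Our lower bounds rest on that ability. We know of no earlier superpolynomial lower bound on the number of best-chosen examples for Biermann's synthesizer.

Two devices below are borrowed. The inputs in Section VI carry a table that is easy to consult at random and is verified afterward, an idea suggested by the "cheat sheets" of query complexity [14]. Section VII uses the standard method of checking a binary counter with parallel threads.

## II. AN OUTLINE OF THE METHOD

Suppose that a list begins with bits $x_1,\dots,x_k$, that the rest of the list determines an index $i$, and that the output must reveal $x_i$. A program gets only one test for each step along the list. If the index takes many tests to read, the program passes the bits before it knows which one matters. It must then remember them all, which takes about $2^k$ components.

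Now let the input also contain many *hints*. Most of them equal $i$, and a few are blank. A small program can look at one fixed hint and pick out $x_i$ in passing. It is incorrect, because that hint may be blank. But an example refutes only those small programs whose hint it leaves blank, so many examples are needed to refute them all.

A partial target can enforce the rule about hints by being undefined when it is broken. A total target is harder to build, because the small programs must then check the rule too. They must do so with $O(m)$ transitions while each input refutes only a $2^{-\Omega(m\log m)}$ fraction of them.

Section III fixes the definitions, and Section IV proves the upper bounds. Section V makes the argument about memory precise. Sections VI and VII construct the total and the partial targets.

## III. PROGRAMS, SAMPLES, AND SYNTHESIZERS

A *position* is a word over $\{a,d\}$, read from left to right, with $a$ for CAR and $d$ for CDR. The empty word is $\varepsilon$. We write $X/u$ for the subexpression of $X$ at position $u$. The predicate $\mathrm{atom}(u)$ is true if $X/u$ is an atom, false if it is a pair, and undefined if it does not exist. The *height* of $X$ is the length of its longest position.

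Every S-expression has a unique form $(e_1\cdot(e_2\cdots(e_L\cdot\tau)\cdots))$ with $L\ge0$ and $\tau$ an atom. We call $e_1,\dots,e_L$ its *elements*. The *bit* of an S-expression is 1 if it is an atom and 0 otherwise. As in [1], the atoms of an input are distinct and are not NIL. Their names do not affect the flow of control, and in the inputs that we construct each atom is named after its position.

A *semiregular program* is a finite set of components, one of which is initial. A component is a list of *transitions* $(p,f)$, evaluated as a COND. Its predicates form a *chain*
$$\mathrm{atom}(u_1),\ \dots,\ \mathrm{atom}(u_s),\ T\qquad(s\ge0),$$
where each $u_j$ is a proper prefix of the next. Each action $f$ is one of
$$\mathrm{NIL},\quad X,\quad (G\,(\mathrm{CAR}\ X)),\quad (G\,(\mathrm{CDR}\ X)),\quad (\mathrm{CONS}\,(G\ X)(G'\,X)),$$
with $G$ and $G'$ components. A *call* $(F,v)$ is an application of component $F$ to the subexpression of the input at $v$. The value $(P\ X)$ is undefined if the evaluation meets an undefined predicate, takes CAR or CDR of an atom, or does not halt. The program is *total* if its domain contains every S-expression.

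A semiregular program is *regular* if the following hold on all inputs.

- **R1.** When a call takes a CONS transition, the tree formed by following consecutive CONS transitions from it is finite. Its leaves include an identity, or include both a CAR and a CDR, or are all NIL.
- **R2.** No CAR or CDR transition leads directly to NIL or to such a tree with only NIL leaves.
- **R3.** The identity is applied only to atoms.

R1 and R2 are Biermann's definition. R3 is the normalization in [1, Theorem 2]. It adds at most four transitions and ensures that a program executes the traces that A2 computes from its examples. The programs built below never use NIL, so R2 will be automatic. They share the component
$$(K\ X)=(\mathrm{COND}\ ((\mathrm{ATOM}\ X)\ X)\ (T\ (K\,(\mathrm{CAR}\ X)))),$$
which returns the leftmost atom.

The *length* of a program is its number of transitions plus the total number of letters in its predicate words. A *sample* of $P$ is a finite set of pairs $(X,(P\ X))$. A program is *consistent* with the sample if it produces all of these outputs. It *covers* $P$ if it agrees with $P$ on the whole domain of $P$.

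Let $\rho\ge1$. A synthesizer $A$ is *$\rho$-minimizing* if, on every sample $S$ of a regular program, it returns a semiregular program consistent with $S$ that has at most $\rho$ times as many transitions as the smallest regular program consistent with $S$. Algorithm A2 raises its bound on transitions by one at a time and searches exhaustively at each bound [1, Section VI]. It is therefore 1-minimizing, and we use no other property of it. Define
$$\mathrm{ex}_A(P)=\min\{|S| : S\text{ is a sample of }P\text{ and }A(S)\text{ covers }P\}.$$
Logarithms are to base 2.

## IV. HOW MANY EXAMPLES SUFFICE

Call $P$ *$H$-shallow* if every S-expression $Z$ has a substitute $Z'$ of height at most $H$ such that replacing an occurrence of $Z$ by $Z'$ never takes an input out of the domain of $P$. Total programs are 0-shallow. The next lemma is proved in the Appendix.

**Lemma 1:** A semiregular program of length $\ell$ is $6^{\ell+1}$-shallow.

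We cannot spend one example on each competing program, since there are infinitely many. We instead choose examples on which long predicates are undefined.

**Theorem 1:** Let $P$ be $H$-shallow and let $m\ge2$. There is a sample of $P$ with $2^{O(m(H+\log m))}$ examples such that every semiregular program with at most $m$ transitions that is consistent with it covers $P$.

**Proof:** Name the components $F_1,\dots,F_m$, with $F_1$ initial. A *fragment* of a program keeps an initial part, possibly empty, of each list of transitions. A fragment is run like a program, following both arguments of each CONS. It is *stuck* on $X$ if it reaches a call at which all the predicates it has kept are false. Let $\Lambda(R)$ consist of $\varepsilon$ and all contiguous subwords of the predicate words of fragment $R$.

Suppose that $R$ is stuck at a call $(F,v)$ on some $X$ in the domain of $P$. We claim that $X$ can be chosen so that

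$(*)$ every position of $X/v$ is a word of $\Lambda(R)$ followed by at most $H+1$ letters.

Consider the positions $u$ of $X/v$ that are outside $\Lambda(R)$ but have their parent in it. None is a prefix of another. Replace each $X/vu$ by its substitute. The new input is in the domain and satisfies $(*)$.

The calls leading to $(F,v)$, and that call itself, are made at prefixes of $v$. If one of them tests a position $vu'$, then $u'$ is a suffix of a predicate word and so lies in $\Lambda(R)$. Hence none of them tests a position at or below a replacement, and $R$ is still stuck at $(F,v)$. This proves the claim.

Assign at most one input from the domain of $P$ to each fragment $R$. If $R$ is stuck somewhere on the domain, assign it an input given by the claim. Otherwise, if $R$ is undefined or wrong somewhere on the domain, assign it such an input.

Let $\mathcal F_0$ contain only the empty fragment. Form $\mathcal F_{j+1}$ from the fragments $R\in\mathcal F_j$ by appending one transition to one list, in all ways such that the new predicate is $T$ or has a word of the form in $(*)$. For $j\le m$, the words in $\mathcal F_j$ have at most $m(H+1)$ letters, so $|\Lambda(R)|\le1+m^3(H+1)^2$. Each fragment thus has $2^{O(H+\log m)}$ extensions. The inputs assigned to $\mathcal F=\mathcal F_0\cup\dots\cup\mathcal F_m$ give a sample $S$ of the stated size.

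Let $Q$ have at most $m$ transitions and be consistent with $S$. Let $R$ be a largest fragment of $Q$ that lies in $\mathcal F$. Suppose that $R$ is stuck on its assigned input, at the call $(F,v)$ of the claim. Then $Q$ makes this call and evaluates the next predicate of $F$. Since $Q$ is defined on that input, the predicate is $T$ or has a word of the form in $(*)$. Appending its transition gives a larger fragment of $Q$ in $\mathcal F$, a contradiction.

So $R$ is never stuck on the domain of $P$, and there it behaves exactly as $Q$ does. If $Q$ did not cover $P$, the input assigned to $R$ would refute $Q$. ∎

## V. ON THE MEMORY OF SEMIREGULAR PROGRAMS

A *frame* consists of an integer $q\ge1$, an S-expression $X_0$ with at least $q$ elements, and a set of positions of $X_0$ called *cells*, none a prefix of another. There are $k$ *visible* cells, each of which is one of the first $q$ elements. All other cells begin with $d^q$ and are *hidden*.

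A *filling* $y$ assigns an S-expression to each hidden cell. It is *blank* at a cell if it assigns what $X_0$ has there. For $x\in\{0,1\}^k$, the input $X(x,y)$ has $y$ in the hidden cells and $x$ in the visible ones, with an atom for 1 and a pair of atoms for 0. Its *tail* $X(x,y)/d^q$ depends only on $y$.

The positions tested by a chain lie on one path, and this path meets at most one cell. We say that the call *probes* this cell. The outcome of the chain does not depend on the contents of any other cell.

**Lemma 2:** Let $P$ be a program, fix a frame, and let $\omega$ be $\varepsilon$ or $a$. Suppose that the following hold for every set $B$ of at most $2q+2$ hidden cells.

1. Some filling $y$, blank on $B$, makes $(P\ X(x,y))/\omega$ an atom of the tail for every $x$.
2. For each $i\in\{1,\dots,k\}$ there is a filling $y$, blank on $B$, such that $(P\ X(x,y))/\omega$ exists for every $x$ and takes different values at any $x,x'$ with $x_i\ne x'_i$.

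Then every semiregular program that covers $P$ has at least $2^{k-1}$ components.

**Proof:** Let $Q$ cover $P$, and let $y_0$ be blank everywhere. Fix $x$. Follow the calls of $Q$ on $X(x,y_0)$ from the start, passing to the first argument at a CONS and stopping after $q$ CDR transitions. We claim that every call before the stop takes a CDR or a CONS transition, and that at most $|\omega|$ take a CONS. We do not assume that $X(x,y_0)$ is in the domain of $P$.

Suppose that there have so far been $t<q$ CDR transitions and $s\le|\omega|$ CONS transitions. The calls so far, including the current one, probe at most $q+1$ hidden cells. Take $y$ from 1) for this set, and let $X=X(x,y)$. On $X$ the program $Q$ makes the same calls, and the current chain has the same outcome. Since $Q$ is defined on $X$, a transition is taken.

The value of the current call on $X$ is $V=(P\ X)/a^s$, so $V/a^{|\omega|-s}$ is an atom of the tail. The transition is not NIL. It is not a CAR, for then $V$ would contain only NIL and atoms of element $t+1$. It is not the identity, because $X/d^t$ is a pair whose CAR is element $t+1$. If $s=|\omega|$, then $V$ is an atom and the transition is not a CONS either. The claim follows by induction.

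The sequence therefore ends in a call $(F_x,d^q)$ after $s_x\le|\omega|$ CONS transitions. The earlier calls probe a set $B_x$ of at most $q+1$ hidden cells. Whenever $y$ is blank on $B_x$ and $Q$ is defined on $X(x,y)$, the output at position $a^{s_x}$ is the value of $F_x$ on the tail.

Suppose that $(F_x,s_x)=(F_{x'},s_{x'})$ although $x_i\ne x'_i$. Take $y$ from 2) for $i$ and $B_x\cup B_{x'}$. The outputs on $X(x,y)$ and $X(x',y)$ agree at $a^{s_x}$, and hence at $\omega$. This contradicts 2). So the $2^k$ pairs $(F_x,s_x)$ are distinct, and $s_x$ takes at most two values. ∎

## VI. SOME HARD TOTAL PROGRAMS

**Theorem 2:** There are constants $c$ and $m_0$ such that, for all integers $m\ge m_0$ and $1\le k\le m^{1/4}$, some total regular program $P$ with at most $c(m+2^k)$ transitions has the following properties.

1. Every semiregular program that covers $P$ has at least $2^{k-1}$ transitions.
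2. Every sample of $P$ with at most $m^{m/9}$ examples is consistent with a total regular program that has at most $cm$ transitions.

The predicate words of $P$ and of the programs in 2) have $O(m)$ letters each.

By Theorem 1, once $2^{k-1}>cm$ the number $m^{m/9}$ can be improved only in the constant of its exponent.

**Proof:** Set
$$b=\lfloor m^{1/4}\rfloor,\qquad w=b^2,\qquad g=\lfloor 7m/b\rfloor,\qquad q=3m,\qquad L=22m .$$
Then $k\le b$. Take $m_0$ so large that $b\ge14$ and $(b/2)^{m/2}>m^{m/9}$.

*The inputs.* Consider an input with exactly $L$ elements. Let $x_1,\dots,x_k$ be the bits of elements $q-k+1,\dots,q$, and put $x_0=0$. The *index* $i\in\{0,\dots,k\}$ is the number of atoms among the last $8m$ elements, modulo $k+1$. The last $m$ elements are the *rows*. The *entries* of a row are the bits of its first $w$ elements, and the row is *null* if all its entries are 0.

An input is *valid* if

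- it has exactly $L$ elements, and every row has at least $w$ elements;
- its index $i$ is not 0;
- every row is null or has exactly $b+i$ zero entries; and
- at most $g$ rows are null.

Each nonnull row of a valid input thus reveals the index.

*The steps.* Our programs proceed in steps. A step evaluates one chain and then makes either a *move* $(G\,(\mathrm{CDR}\ X))$ or a *stay* $(\mathrm{CONS}\,(K\ X)(G\ X))$, where $G$ is the next component. A stay gives the program an extra test at the same place, at the price of writing an atom. *Time* is the number of moves made.

A program *rejects* by moving to $E_0$ and *accepts* by moving to $E_1$, where
$$\begin{aligned}(E_0\,X)&=(\mathrm{COND}\ ((\mathrm{ATOM}\ X)\ X)\ (T\ (E_0\,(\mathrm{CDR}\ X)))),\\ (E_1\,X)&=(\mathrm{COND}\ ((\mathrm{ATOM}\ X)\ (\mathrm{CONS}\,(K\ X)(K\ X)))\ (T\ (E_1\,(\mathrm{CDR}\ X)))).\end{aligned}$$
The output is the list of atoms written by the stays. It ends in the final atom $\tau$ of the input on rejection, and in $(\tau\cdot\tau)$ on acceptance.

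Once the input is known to have $L$ elements, its end serves as a clock. We use this in two ways.

- *Waits.* At times $t\le t_1<L$ the predicate $\mathrm{atom}(d^{L-t_1})$ is defined, and it is true only for $t=t_1$. So one component, entered at any time up to $t_1$, can keep moving and hand over to a chosen component at time $t_1+1$.
- *Sweeps.* Suppose the time is $t_0$ and $\delta=L-h-t_0\ge1$. At times $t_0,\dots,t_0+h-1$ the last $h$ elements appear in turn at position $d^\delta a$. At time $t_0+h$ the predicate $\mathrm{atom}(d^\delta)$ first becomes true. A *sweep* begins each chain with this predicate, examines the element at $d^\delta a$ while it is false, and makes a closing move when it is true. It takes $h+1$ moves and needs no counter for them.

*The target.* The program $P$ has seven stages.

1. (Time 0 to 1.) Use the chain $\mathrm{atom}(\varepsilon),\mathrm{atom}(d),\dots,\mathrm{atom}(d^L),T$. Return the input if it is an atom. Otherwise reject unless it has $L$ elements.
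2. (To time $m+2$.) Sweep the rows. Follow $\mathrm{atom}(d^\delta)$ by the predicates $\mathrm{atom}(d^\delta ad^j)$ for $0\le j<w$, and reject if a row has fewer than $w$ elements.
3. (To time $3m$.) Wait until time $q-k$. Read and store $x_1,\dots,x_k$, using $\mathrm{atom}(a)$ and one move for each.
4. (To time $11m+1$.) Sweep the last $8m$ elements, rotating the stored word $x_0x_1\cdots x_k$ one place to the left for each atom. At the end keep only its first bit $r$, which is $x_i$.
5. (To time $19m+2$.) Sweep the last $8m$ elements again and compute $i$. Reject if $i=0$.
6. (To time $20m+3$.) Sweep the rows, reading the $w$ entries of each with $w-1$ stays and one move. Reject unless each row is null or has $b+i$ zeros. Then forget $i$.
7. (To time $21m+4$.) Sweep the rows, reading the first $2b+1$ entries of each in the same way. After Stage 6, a row is null exactly when these entries are all 0. Reject if more than $g$ rows are null. Otherwise accept if $r=1$ and reject if $r=0$.

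Stages 1 and 2 have $O(m)$ transitions. Every later component has at most three. Stages 3 and 4 have $O(2^k)$ components, and Stage 5 has $O(k)$.

A component of Stage 6 stores $r$, $i$, a column, a count of zeros capped at $2b+1$, and whether a 1 has been seen in the row. This makes $O(kwb)=O(m)$ components. A component of Stage 7 stores $r$, a count of at most $g$, a column of at most $2b+1$, and the same flag. This makes $O(gb)=O(m)$ components. So $P$ has $O(m+2^k)$ transitions.

After Stages 1 and 2 every tested position exists, so $P$ is total. Stays occur only on pairs, and every run of stays ends in a move. Each resulting CONS tree therefore has a CAR leaf, from $K$, and a CDR leaf. The CONS in $E_1$ has identity leaves. The identity is applied only to atoms. Hence $P$ is regular.

*Property 1.* Let $X_0$ have $L$ elements. The first $21m$ are pairs of atoms, and each of the last $m$ is a list of $w$ pairs of atoms. The visible cells are the places of $x$. The hidden cells are the $7m$ elements $14m+1,\dots,21m$ and the places of the $mw$ entries. We apply Lemma 2 with $\omega=\varepsilon$.

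The filling that is blank everywhere gives index 0. Then $P$ rejects without a stay and returns $\tau$, so condition 1) holds.

For condition 2), let $|B|\le6m+2$ and $1\le i\le k$. Put atoms in exactly $i$ of the $7m$ hidden elements, avoiding $B$. Leave null each row that has more than $b$ cells in $B$; there are at most $g$ such rows. Give every other row exactly $b+i$ zeros, including its cells in $B$. The input is then valid for every $x$. The stays do not depend on $x$, and $P$ accepts exactly when $x_i=1$. So condition 2) holds, and Lemma 2 gives Property 1.

*Property 2.* For each $\sigma\in\{1,\dots,w\}^m$, form $Q_\sigma$ from $P$ by replacing Stages 3 and 4 with the following, which uses only moves.

At time $m+1+j$, for $j=1,\dots,m$, test entry $\sigma_j$ of row $j$ and move. At that time the row is at position $d^\eta a$, where $\eta=L-2m-2$ does not depend on $j$. If all $m$ entries are 0, set $i'=1$.

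When a 1 is found, abandon these tests and enter a routine shared by all $j$. At its step $s$, for $s=1,\dots,w$, the same row is at $d^{\eta-s}a$, and the routine reads entry $s$. It counts zeros, with the count capped at $2b+1$. If the count is $b+i'$ with $1\le i'\le k$, this defines $i'$. Otherwise set $i'=1$.

In every case $i'$ is known by time $2m+2+w\le q-k-1$. Wait until time $q-k$ and read $r=x_{i'}$ with the predicate $\mathrm{atom}(d^{i'-1}a)$. Then wait again, and enter Stage 5 at time $11m+1$ carrying $r$.

The new part has $O(m+wb+k)=O(m)$ transitions, so $Q_\sigma$ has $O(m)$ in all. It is total and regular for the same reasons as $P$.

Stages 5 to 7 use $r$ only in the final decision on a valid input. So $Q_\sigma$ agrees with $P$ on every invalid input. On a valid input, any entry equal to 1 lies in a row with $b+i$ zeros. If $Q_\sigma$ finds such an entry, then $i'=i$ and it again agrees with $P$.

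A valid input has at least $m-g\ge m/2$ nonnull rows, and each has at most $2b$ zeros among its $b^2$ entries. For every fixed input $X$ and uniformly random $\sigma$, therefore,
$$\Pr[(Q_\sigma\,X)\ne(P\ X)]\le(2/b)^{m/2}<m^{-m/9}.$$
By the union bound, a sample with at most $m^{m/9}$ examples is consistent with some $Q_\sigma$. ∎

**Corollary 1:** There is a constant $C$ such that, if $n\ge2$ and $n/\rho\ge C(\log n)^4$, some total regular program $P$ with at most $n$ transitions satisfies
$$\mathrm{ex}_A(P)\ge2^{\Omega((n/\rho)\log(n/\rho))}$$
for every $\rho$-minimizing synthesizer $A$. For fixed $\rho$ and any such $A$, including A2, the maximum of $\mathrm{ex}_A(P)$ over total regular programs with at most $n$ transitions is $2^{\Theta(n\log n)}$.

**Proof:** We may assume $c\ge1$. Let $m=\lfloor n/(5c^2\rho)\rfloor$, and let $k$ be least with $2^{k-1}>\rho cm$. Then $2^k\le4\rho cm$, so $c(m+2^k)\le n$. For large $C$ we have $m\ge m_0$ and $k\le\log n\le m^{1/4}$.

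Take $P$ from Theorem 2. On at most $m^{m/9}$ examples, $A$ returns a program with at most $\rho cm$ transitions, and this is too few to cover $P$. The upper bound is Theorem 1 with $H=0$, applied to programs with at most $\lfloor\rho n\rfloor$ transitions. ∎

Charging for the letters of predicates does not bring the number of examples down to a polynomial.

**Corollary 2:** Let $A$ return a regular program of least length consistent with its sample. For all large $\ell$, some total regular program $P$ of length at most $\ell$ has $\mathrm{ex}_A(P)\ge2^{\Omega(\ell^{1/3}\log\ell)}$.

**Proof:** The programs $Q_\sigma$ have length at most $c'm^2$ for a constant $c'$. Take the least $k$ with $2^{k-1}>c'm^2$; then $k\le m^{1/4}$ for large $m$. Every program that covers $P$ is longer than every $Q_\sigma$, and $P$ has length $O(m^3)$. ∎

## VII. SOME HARD PARTIAL PROGRAMS

We first describe a way to restrict the domain of a program without changing its output. A *guard* is a finite set of states, each with a chain that begins with $\mathrm{atom}(\varepsilon)$. A *thread* is a state placed at a position of an S-expression $Y$, where it evaluates its chain. On an atom it either passes or fails. On each other outcome it either fails or sends at most two threads to the CAR and at most two to the CDR. It also fails if it meets an undefined predicate. A state *accepts* $Y$ if no thread fails when that state is started at the root.

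Let $\Phi(Y)=Y$ for an atom, and let $\Phi((Y_1\cdot Y_2))=(V\cdot V)$ with $V=(\Phi(Y_1)\cdot\Phi(Y_2))$.

**Lemma 3:** A guard can be turned into a regular program in which the component of each state computes $\Phi$ on the expressions that the state accepts and is undefined elsewhere. The program has $O(1)$ transitions for each outcome of the guard, and its additional predicates are $T$ and $\mathrm{atom}(\varepsilon)$.

**Proof:** Add a state that accepts everything. Pad with it so that each outcome that does not fail on a pair sends exactly two threads each way. For such an outcome, take the CONS of two components. Each of them is the CONS of a component that applies a state to the CAR and one that applies a state to the CDR. Every CONS tree then has both kinds of leaves.

For passing, use the identity. For failing, use $(G\,(\mathrm{CAR}\ X))$, where the component $(G\ X)=(G\,(\mathrm{CAR}\ X))$ is undefined everywhere. The statement follows by induction on $Y$. ∎

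Fix $k\ge1$. We read an S-expression as a *hint* by counting its elements, so an atom is the hint 0. The single chain $\mathrm{atom}(u),\mathrm{atom}(ud),\dots,\mathrm{atom}(ud^{k+2}),T$ tells which of the hints $0,\dots,k+2$, if any, stands at $u$.

**Lemma 4:** Consider a guard with start states $s_1,\dots,s_k$, an S-expression $Y_0$ in which some positions of atoms are marked as *hint cells*, a set $U$ of hint cells, and a number $\mu\ge1$. Suppose that the following hold for each $i$.

- **G1.** Given any $2k+4$ or fewer hint cells, the other hint cells of $Y_0$ can be refilled so that $s_i$ accepts the result.
- **G2.** If $s_i$ accepts an S-expression $Y$, then all but at most $\mu$ of the positions in $U$ exist in $Y$ and hold the hint $i$.

Then there is a regular program $P$ such that every semiregular program covering it has at least $2^{k-1}$ transitions, while every sample of $P$ with fewer than $|U|/\mu$ examples is consistent with a regular program that has $O(k)$ transitions. Besides the program of the guard, $P$ has $O(k^22^k)$ transitions, with predicate words of at most one letter.

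**Proof:** We use inputs $X$ with
$$X/d^{4k+5}=((Z_0\cdot Z_1)\cdot Y).$$
Let $x_1,\dots,x_k$ be the bits of elements $2,\dots,k+1$. Let the index $i\in\{1,\dots,k\}$ be congruent modulo $k$ to the number of atoms among the next $3k+4$ elements.

The program $P$ makes $4k+5$ moves, storing the time, $x$, and the count modulo $k$. This takes $O(k^22^k)$ transitions. It then takes a CONS. The first argument begins with a CAR and descends to $Z_{x_i}$. The second takes a CDR and starts $s_i$. So $P$ is regular, and its output is
$$((K\ Z_{x_i})\cdot\Phi(Y)).$$
It is defined exactly when $X$ has the above form and $s_i$ accepts $Y$.

Apply Lemma 2 with $q=k+1$ and $\omega=a$. In the frame, the first $4k+5$ elements are pairs of atoms, $Z_0$ and $Z_1$ are atoms, and $Y=Y_0$. The hidden cells are the $3k+4$ counted elements and the hint cells. A set $B$ of at most $2q+2=2k+4$ cells leaves at least $k$ counted elements free, so any index $i$ can be arranged. By G1 the hints can be chosen so that $s_i$ accepts. The output at $a$ is then the atom $Z_{x_i}$ of the tail. Both conditions of Lemma 2 follow.

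For $u\in U$, define $Q_u$ as follows. Its first step reads the hint at $Y/u$ and moves. Let $i'$ be this hint if it is in $\{1,\dots,k\}$, and 1 otherwise. The second step reads $x_{i'}$ with $\mathrm{atom}(d^{i'-1}a)$ and moves. The program carries this one bit to time $4k+5$ and finishes as $P$ does, but with the state that accepts everything.

The program $Q_u$ is regular and has $O(k)$ transitions. It agrees with $P$ on each input of the domain in which $Y/u$ holds the hint $i$. By G2, one example refutes at most $\mu$ of these $|U|$ programs. ∎

**Theorem 3:** For all positive integers $k$, $N$, and $p$ there are regular programs $P_1$ and $P_2$ with the following properties. Every semiregular program that covers either one has at least $2^{k-1}$ transitions, and

1. $P_1$ has $O(k^22^k)$ transitions, and each of its samples with fewer than $N/(2k+4)$ examples is consistent with a regular program that has $O(k)$ transitions;
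2. $P_2$ has length $O(p+k^22^k)$ and predicate words of at most $k+4$ letters, and each of its samples with fewer than $2^{2^p-4k-9}$ examples is consistent with a regular program that has $O(k)$ transitions.

The implied constants are absolute.

**Proof:** In each case we supply a guard for Lemma 4.

*Part 1.* Let $Y_0$ be a list of $N+1$ atoms. Its last $N$ elements are the hint cells, and all of them belong to $U$. The state $s_i$ has the chain $\mathrm{atom}(\varepsilon),\mathrm{atom}(d^N),T$. It fails unless it reaches $T$, which means that $Y$ has at least $N+1$ elements.

It then sends one thread along the rest of the list. This thread requires each element to be the hint $i$ or the hint 0, and fails if it sees more than $2k+4$ zeros. G1 and G2 hold with $\mu=2k+4$. The guard has $O(k^3)$ outcomes, regardless of $N$.

*Part 2.* Here $Y/d$ is read as a binary tree. A tree is an atom or a *node*
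$$((\beta\cdot\gamma)\cdot(W_1\cdot W_2)),$$
where $\beta$ supplies a bit, $\gamma$ is a hint, and $W_1,W_2$ are the subtrees. A thread at a node reaches the subtrees through an intermediate state at the CDR, which fails on an atom. The state $s_i$ fails on an atom and otherwise sends a *counter thread* and a *hint thread* to $Y/d$.

The counter thread passes from each node to both subtrees. It regards the bits along a branch as blocks of $p$ bits, each a binary number with its least significant bit first. It stores its place in the block and three flags:

- whether this is the first block;
- whether the preceding block consisted of ones; and
- the *carry*, which is 1 exactly when all earlier bits of the current block are 1.

It fails on a bit 1 in the first block. It passes on an atom only immediately after a complete block of ones.

At each node the counter thread also sends a *checker* into both subtrees. The checker counts down along all branches. It requires every node exactly $p$ levels lower to have the current bit plus the carry, modulo 2, and it passes if it meets an atom. Counter threads and checkers need $O(p)$ states with $O(1)$ outcomes each, and these states are shared by all $i$.

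If none of these threads fails, the blocks on every branch are $0,1,2,\dots$ modulo $2^p$, and no branch ends before the block $2^p-1$. In particular, with the root on level 0, all $2^D$ nodes on level $D=2^p-1$ are present. Conversely, the complete tree with $p2^p$ levels and these blocks makes none of the threads fail. Let $Y_0/d$ be this tree, with an atom as the hint cell of each node, and let $Y_0/a$ be an atom. Let $U$ be the set of hint cells on level $D$.

The hint thread passes on atoms. At a node it is either *closed*, or *open* with a count. It starts open with count 0.

- A closed thread requires the hint $i$ and goes closed into both subtrees.
- An open thread that reads 0 adds one to its count, fails if the count exceeds $4k+8$, and otherwise goes open into both subtrees.
- An open thread that reads $k+1$ goes open into $W_1$ and closed into $W_2$. On $k+2$ it does the reverse. On any hint other than 0, $k+1$, and $k+2$ it fails.

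Open threads split at most $4k+8$ times along a branch, so each level has at most $2^{4k+8}$ open nodes. This is G2 with $\mu=2^{4k+8}$.

For G1, let $B$ be a set of at most $2k+4$ hint cells, and assign hints from the root downward. A closed node gets $i$. An open node gets 0 if its own cell is in $B$ or if both of its subtrees meet $B$. Any other open node gets $k+2$ if $W_2$ meets $B$, and $k+1$ otherwise. Every node whose cell is in $B$ is then open and keeps its atom. At most $2|B|\le4k+8$ nodes get 0, so $s_i$ accepts.

Over all $i$, the hint threads have $O(k^3)$ outcomes, with predicate words of at most $k+4$ letters. The program of Lemma 4 therefore has length $O(p+k^4+k^22^k)=O(p+k^22^k)$. Finally, $|U|/\mu=2^{2^p-4k-9}$. ∎

**Corollary 3:** Fix $\rho\ge1$ and let $A$ be $\rho$-minimizing. Then $\mathrm{ex}_A(P)$ is finite for every regular program $P$, and

1. for some $n_0$ depending only on $\rho$, it is unbounded over the regular programs with at most $n_0$ transitions;
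2. its maximum over the regular programs of length at most $\ell$ is $2^{2^{\Theta(\ell)}}$.

**Proof:** Finiteness and the upper bound follow from Theorem 1 and Lemma 1. For the lower bounds, fix $k$ so large that $2^{k-1}$ exceeds $\rho$ times the $O(k)$ bound in Theorem 3. On the samples described there, $A$ returns a program too small to cover the target. For 1), let $N$ grow. For 2), take $p$ proportional to $\ell$. ∎

## VIII. DISCUSSION

Biermann identified running time as the obstacle to synthesizing large regular programs, and he considered ways to speed up the search. The results above exhibit a second obstacle, which a faster search cannot remove. As long as the synthesizer prefers programs with nearly the fewest transitions, some total targets require $2^{\Omega(n\log n)}$ examples even from a user who knows the answer. A user who chooses at random, or who corrects the synthesizer one example at a time, can do no better. This is compatible with the optimality theorem of [1], which excludes only a method that is at least as economical in every case.

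The lower bounds concern the hardest targets and synthesizers that favor small programs. They do not apply to methods that rank programs on another principle. Their constants are also large, so they say nothing about the programs of five or six lines in the experiments of [1]. It would be interesting to know the least $n_0$ in Corollary 3 for $\rho=1$.

For fixed $\rho$, the doubly exponential bound already holds for targets whose predicate words have bounded length, although the misleading small programs use very long ones. The total targets of Theorem 2 use words of length $\Theta(m)$. We do not know whether $2^{\Omega(n\log n)}$ examples can be needed for a total target whose words have bounded length.

## APPENDIX

### SHORTENING THE INPUTS OF A PROGRAM

We prove Lemma 1. Let $P$ have length $\ell$. Let $\Sigma$ consist of $\varepsilon$ and all suffixes of its predicate words, so that $|\Sigma|\le\ell+1$. The *type* of an S-expression $Z$ records

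1. for each $u\in\Sigma$, whether $\mathrm{atom}(u)$ is true, false, or undefined on $Z$, and
2. for each component of $P$, whether it is defined on $Z$.

There are at most $3^{\ell+1}2^\ell<6^{\ell+1}$ types.

The type of $(Z_1\cdot Z_2)$ is determined by the types of $Z_1$ and $Z_2$. For 1), this holds because $\Sigma$ is closed under suffixes. The information in 1) determines which transition, if any, each component takes on $(Z_1\cdot Z_2)$, and hence the tree of consecutive CONS transitions that starts there. The component is defined exactly when this tree is finite, meets no undefined predicate, and has CAR and CDR leaves that call components defined on $Z_1$ and $Z_2$, respectively. This settles 2).

It follows that replacing a subexpression by one of the same type preserves the type of the whole input, and with it membership in the domain of $P$. In a smallest S-expression of a given type, no type occurs twice along a path, since the lower occurrence could replace the upper one. Its height is therefore less than $6^{\ell+1}$, and it is a substitute for every expression of that type. ∎

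## REFERENCES

[1] A. W. Biermann, "The inference of regular LISP programs from examples," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-8, 1978.

[2] E. M. Gold, "Language identification in the limit," *Inform. Contr.*, vol. 10, 1967.

[3] E. M. Gold, "Complexity of automaton identification from given data," *Inform. Contr.*, vol. 37, 1978.

[4] L. K. Schubert, "Representative samples of programmable functions," *Inform. Contr.*, vol. 25, 1974.

[5] F. J. Balbach, "Measuring teachability using variants of the teaching dimension," *Theoret. Comput. Sci.*, vol. 397, 2008.

[6] J. Hernández-Orallo and J. A. Telle, "Finite biased teaching with infinite concept classes," arXiv:1804.07121, 2018.

[7] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins, "How many queries are needed to learn?" *J. ACM*, vol. 43, 1996.

[8] L. Hellerstein and V. Raghavan, "Exact learning of DNF formulas using DNF hypotheses," *J. Comput. Syst. Sci.*, vol. 70, 2005.

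[9] R. J. Lipton and N. E. Young, "Simple strategies for large zero-sum games with applications to complexity theory," in *Proc. STOC*, 1994.

[10] O. Kupferman, N. Lavee, and S. Sickert, "Certifying DFA bounds for recognition and separation," in *Proc. ATVA*, 2021.

[11] C. de la Higuera, "Characteristic sets for polynomial grammatical inference," *Machine Learning*, vol. 27, 1997.

[12] G. J. Bex, W. Gelade, F. Neven, and S. Vansummeren, "Learning deterministic regular expressions for the inference of schemas from XML data," arXiv:1004.2372, 2010.

[13] A. Lemay, S. Maneth, and J. Niehren, "A learning algorithm for top-down XML transformations," in *Proc. PODS*, 2010.

[14] S. Aaronson, S. Ben-David, and R. Kothari, "Separations in query complexity using cheat sheets," in *Proc. STOC*, 2016.
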